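\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}
\title{Exact small deviations of Gaussian determinants with a conditionally nondegenerate diagonal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T$ be a real $n\times n$ matrix with jointly Gaussian entries such that, for each $k$, the $k$th diagonal entry is not determined by the other entries of the leading $k\times k$ submatrix. We prove that
$\P(|\det T|\le\eps)\sim c\,\eps|\log\eps|^{r-1}$ as $\eps\to0$, where $r$ is the dimension of an explicit polyhedral cone, and we give a formula for $c$. Under a stronger assumption, Volodko obtained an upper bound with $n$ in place of $r$. For a fixed matrix plus an independent standard Gaussian diagonal, we also reduce the number of factors in Volodko's comparison inequality from $n$ to the number of irreducible blocks, with an explicit constant that is optimal up to an exponential factor.
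\end{abstract}
\end{frontmatter}

\section{Introduction and main results.}

This paper concerns the probability that a determinant with dependent Gaussian entries is close to zero. Let $T=(\tau_{ij})_{i,j=1}^n$ have real jointly Gaussian entries. Let $T_k$ be its leading $k\times k$ submatrix, $D_k=\det T_k$ and $D_0=1$. For independent $N(0,1)$ variables $\xi_j$ put
\begin{equation}\label{G}
G_r(\eps)=\P\Big(\prod_{j=1}^r|\xi_j|\le\eps\Big)\sim\Big(\frac2\pi\Big)^{r/2}\frac{\eps|\log\eps|^{r-1}}{(r-1)!},\qquad \eps\to0
\end{equation}
(see \cite[Remark 1.2]{V}). Volodko \cite{V} proved that $\P(|D_n|\le\eps)\le G_n(\eps)$ if the entries are centered and each $\tau_{kk}$ has conditional variance one given all $\tau_{ij}$ with $\min(i,j)<k$. Equality holds for diagonal matrices with independent entries. As noted in \cite{V}, the bound has the wrong order for i.i.d.\ entries.

Friedland and Giladi \cite{FG} obtained a bound of order $\eps^{1/n}$ for independent diagonal entries with bounded densities. Bounds of order $\eps|\log\eps|^{d-1}$ for multi-affine polynomials of degree $d$ are due to Kosov and to Abakumov, Friedland and Yomdin; see \cite{AFY} and the references there. These are worst-case bounds, in which the power of the logarithm depends only on the degree. For an individual polynomial on a compact domain, resolution of singularities gives asymptotics of the form $c\,\eps^\theta|\log\eps|^{r-1}$, but the exponents must be found case by case \cite{LUSB}. Irreducible multi-affine polynomials \cite{BMW} and Hankel determinants (see \cite[Example 3.3]{BM}) have rational singularities. By \cite{R}, this gives them a bound $O(\eps)$ on compact sets, with an unspecified constant.

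We find the exact asymptotics for every matrix covered by \cite{V}, and for a larger class. Allow arbitrary means, and assume only that
\begin{equation}\label{cond}
\operatorname{Var}\big(\tau_{kk}\mid\text{the other entries of }T_k\big)>0,\qquad k=1,\dots,n.
\end{equation}
List the entries of $T_1$, then the new entries of $T_2$, and so on, with the diagonal entry last at each stage. Gram--Schmidt orthogonalization gives independent standard Gaussian vectors $X=(X_1,\dots,X_n)$ and $Y$, and numbers $a_k>0$, with the following property: $\tau_{kk}-a_kX_k$ and the other entries of $T_k$ are affine functions of $X_1,\dots,X_{k-1},Y$. Fix any representation with this property and put $a=a_1\cdots a_n$. Then
\begin{equation}\label{rec}
D_k=a_kX_kD_{k-1}+R_k(X_1,\dots,X_{k-1},Y)
\end{equation}
with polynomials $R_k$. In terms of the pivots $p_k=D_k/D_{k-1}$ we have $X_k=x_k(p,Y)$, where recursively
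\begin{equation}\label{inv}
x_k(p,y)=\frac1{a_k}\Big(p_k-\frac{R_k(x_1,\dots,x_{k-1},y)}{p_1\cdots p_{k-1}}\Big).
\end{equation}
Thus $x=(x_1,\dots,x_n)$ is a Laurent polynomial in $p$:
\[
x(p,y)=\sum_{\alpha\in\cA}c_\alpha(y)p^\alpha ,
\]
where $\cA\subset\mathbb Z^n$ is finite and the $c_\alpha$ are nonzero $\R^n$-valued polynomials. Define
\[
\cC=\{u\in\R^n:\langle\alpha,u\rangle\ge0\ \text{for all }\alpha\in\cA\},\qquad H=\operatorname{span}\cC,\qquad r=\dim H.
\]
The set $\cA$ contains the basis vectors $e_1,\dots,e_n$, and $e_n$ is its only element with nonzero last coordinate. Hence $e_n\in\cC\subset[0,\infty)^n$ and $1\le r\le n$. Finally, put $s(u)=u_1+\dots+u_n$ and
\[
\Pi=\{z\in\cC:z_n=0,\ s(z)\le1\},\qquad x^0(p,y)=\sum_{\alpha\in\cA\cap H^\perp}c_\alpha(y)p^\alpha .
\]
We write $|\Pi|$ for the $(r-1)$-dimensional volume of $\Pi$, $\varphi$ for the standard Gaussian density in any dimension, and $\sigma e^{-u}=(\sigma_ke^{-u_k})_{k\le n}$. Lebesgue measure on a zero-dimensional space is the unit mass.

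\begin{thm}\label{main}
Assume \eqref{cond}.

{\rm(a)} As $\eps\to0$,
\[
\P(|D_n|\le\eps)\sim c\,\eps|\log\eps|^{r-1},
\]
where
\[
c=\frac{|\Pi|}{a}\sum_{\sigma\in\{-1,1\}^n}\int_{H^\perp}\E\,\varphi\big(x^0(\sigma e^{-w},Y)\big)\,dw\in(0,\infty).
\]
In particular, $r$ and $c$ depend only on the law of $T$.

{\rm(b)} There is $M<\infty$, depending on the law of $T$, such that
\[
\P(|D_n|\le\eps)\le G_r(M\eps)\qquad\text{for all }\eps>0.
\]
No such inequality holds with $G_{r'}$, $1\le r'<r$.
\end{thm}

When the randomness is an independent diagonal, we can also find the size of $M$. Let $B=(b_{ij})$ be a real $n\times n$ matrix. Draw an arrow $i\to j$ if $i\ne j$ and $b_{ij}\ne0$, and let $q=q(B)$ be the number of strongly connected components of this graph. For distinct $j,k$ in one component, consider the directed paths from $j$ to $k$ with the fewest arrows. Let $\omega_{jk}$ be the largest modulus of the product of the entries along such a path. Let $\lambda=\lambda(B)$ be the least nonnegative number such that the pairs $\{j,k\}$ with $\omega_{jk}\omega_{kj}\ge e^{-\lambda}$ form a connected graph on each component.

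\begin{thm}\label{explicit}
There are absolute constants $C\ge1$ and $c_0>0$ with the following properties. Let $B$ be a fixed real matrix and $T=\diag(X_1,\dots,X_n)+B$, with independent $N(0,1)$ variables $X_k$.

{\rm(a)} With the convention $0^0=1$, for all $\eps>0$,
\[
\P(|D_n|\le\eps)\le G_q\Big(\big(C(n-q+\lambda)\big)^{n-q}\,\eps\Big).
\]

{\rm(b)} For all $1\le q<n$ and $\lambda\ge0$ there is a symmetric $B$ with these parameters for which $\P(|D_n|\le\eps)\le G_q(M\eps)$ can hold for all $\eps$ only if $M\ge(c_0(n-q+\lambda))^{n-q}$.
\end{thm}

The bound in (a) does not depend on the diagonal of $B$ and needs no upper bound on the entries of $B$.

\begin{cor}\label{graph}
Suppose that each diagonal entry of the Gaussian matrix $T$ has positive conditional variance given all the other entries of $T$. Then $r$ equals the number $q$ of strongly connected components of the graph with arrows $i\to j$ for $\tau_{ij}\not\equiv0$. If moreover the entries are independent, and each is identically zero or has variance at least one, then
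\[
\P(|D_n|\le\eps)\le\big(C(n-q)\big)^{n-q}G_q(\eps),\qquad\eps>0,
\]
with an absolute constant $C$.
\end{cor}

Thus there is no logarithm for i.i.d.\ entries, for the Gaussian orthogonal ensemble, or for their band versions containing the three central diagonals. The next case is not covered by \cite{V} when $n\ge3$, since $\tau_{22}=\tau_{13}$.

\begin{cor}\label{hankel}
Let $(\eta_1,\dots,\eta_{2n-1})$ be Gaussian with nonsingular covariance. Then $r=1$ for the Hankel matrix $T=(\eta_{i+j-1})$.
\end{cor}

\begin{rem}
In general $r$ is neither the number of components of the graph nor the number of irreducible factors of the determinant, even under the assumption of \cite{V}. Take
\[
T=\begin{pmatrix}X_1&0&Y_1&0\\0&X_2&Y_2&0\\0&X_1&X_3&X_2\\Y_3&0&0&X_4\end{pmatrix}.
\]
The graph is strongly connected, and $D_4=X_4X_1(X_2X_3-X_1Y_2)+Y_1Y_3X_2^2$ is irreducible. However,
\[
x(p,y)=\Big(p_1,\ p_2,\ p_3+y_2\frac{p_1}{p_2},\ p_4-y_1y_3\frac{p_2}{p_1p_3}\Big),
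\]
so $\cC=\{u\ge0:u_1=u_2,\ u_3=0\}$ and $r=2$.
\end{rem}

\begin{rem}
Let $A$ be an $n\times\infty$ matrix with square summable rows whose first $n$ columns form $T$. Then $\det AA^T\ge D_n^2$. So, as in \cite{V}, all our upper bounds also hold for $\sqrt{\det AA^T}$. We do not claim matching lower bounds for this quantity.
\end{rem}

The idea of reading the power of a logarithm from the exponents of a polynomial goes back to Varchenko \cite{Var}. Here it is applied to the inverse of the pivot map, and no nondegeneracy condition on the coefficients is needed. The proof of Theorem \ref{explicit} uses Rayleigh differences; for their relation to determinants and irreducibility see Al~Ahmadieh and Vinzant \cite{AV}.

\section{Proofs.}

The letter $C$ denotes absolute constants, which may change from line to line. We use two known facts.

First, the argument of \cite{V} works under \eqref{cond} and gives
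\begin{equation}\label{base}
\P(|D_n|\le\eps)\le G_n(\eps/a).
\end{equation}
Indeed, a shift cannot increase the probability that a centered normal variable lies in $[-\eps,\eps]$. By \eqref{rec}, the left side is therefore at most $\P(|a_nX_nD_{n-1}|\le\eps)$. Since $X_n$ is independent of $D_{n-1}$, induction applies.

Second, let $\mu$ be a log-concave probability measure with a density on a Euclidean space, and let $g$ be a nonzero polynomial of degree at most $d$. Carbery and Wright \cite[Theorem 8]{CW} proved that $\mu(|g|\le t)\le Cd\,(t/\|g\|_{L^2(\mu)})^{1/d}$. All norms on the space of such polynomials are equivalent. Hence, if some coefficient of $g$ has modulus at least $b>0$, then
\begin{equation}\label{CW}
\mu(|g|\le t)\le K(\mu,d)\,(t/b)^{1/d},\qquad t>0.
\end{equation}

\subsection{Proof of Theorem \ref{main}.}

In this subsection $K$ and $\gamma$ denote positive constants depending only on the chosen representation of $T$.

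Fix $Y=y$. By \eqref{rec}, the set of $X$ with $D_1\cdots D_n\ne0$ has full measure. The pivots map it bijectively onto $(\R\setminus\{0\})^n$, with inverse $x(\cdot,y)$. By \eqref{inv}, the Jacobian matrix of this inverse is triangular, with determinant $1/a$. Hence the pivots have joint density $a^{-1}\E\varphi(x(p,Y))$. Since $D_n=p_1\cdots p_n$, the substitution $p=\sigma e^{-u}$ gives
\begin{equation}\label{int}
\P(|D_n|\le e^{-L})=\int_{s(u)\ge L}e^{-s(u)}\Psi(u)\,du,
\end{equation}
where
\[
\Psi(u)=\frac1a\sum_\sigma\E\,\varphi\big(x(\sigma e^{-u},Y)\big).
\]
Define $\Psi_0$ in the same way with $x^0$ in place of $x$. Both functions are positive and bounded. Put $\rho(u)=\dist(u,\cC)$. Far from $\cC$ some monomials of $x$ are large, but they may cancel. The next lemma shows that this is rare.

\begin{lem}\label{box}
For all $u\in\R^n$,
\[
\int_{u+[0,1]^n}\Psi\le Ke^{-\gamma\rho(u)}.
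\]
\end{lem}

\begin{proof}
We may assume $u\notin\cC$. Hoffman's error bound for linear inequalities \cite{H} states that $\rho(u)\le K\max_{\alpha\in\cA}(-\langle\alpha,u\rangle)$. Choose a maximizing $\alpha$, and $k$ such that $p^\alpha$ occurs in $x_k$. For fixed $\sigma$, parametrize the cube by $p_j=\sigma_je^{-u_j}t_j$ with $t\in[e^{-1},1]^n$. The Jacobian is at most $e^n$. For a large integer $\nu$, independent of $u$, the function
\[
g(t,y)=(t_1\cdots t_n)^\nu\,x_k(p,y)
\]
is a polynomial whose degree is bounded by some $d$ independent of $u$. Distinct monomials of $x_k$ give distinct monomials of $g$. So $g$ has a coefficient of modulus at least $e^{-\langle\alpha,u\rangle}/K$.

Let $\mu$ be the product of the uniform law on $[e^{-1},1]^n$ and the law of $Y$. Since $|g|\le|x_k|$, we have $\varphi(x)\le e^{-g^2/2}$. By \eqref{CW},
\[
\int e^{-g^2/2}\,d\mu=\int_0^\infty ve^{-v^2/2}\mu(|g|\le v)\,dv\le Ke^{\langle\alpha,u\rangle/d}\le Ke^{-\gamma\rho(u)}.
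\]
Summing over $\sigma$ proves the lemma.
\end{proof}

Let $H_0=\{z\in H:z_n=0\}$. We have the orthogonal decomposition
\begin{equation}\label{dec}
\R^n=H^\perp\oplus H_0\oplus\R e_n,\qquad\text{and}\qquad\cC=(\cC\cap H_0)+[0,\infty)e_n .
\end{equation}
In particular, $\Pi$ is a polytope with nonempty interior in $H_0$. Let $w$ be the component of $u$ in $H^\perp$. Since $\cC\subset H$ and $|v|\le s(v)$ on $\cC$,
\begin{equation}\label{size}
|w|\le\rho(u),\qquad|u|\le s(u)+(1+\sqrt n)\rho(u).
\end{equation}
For $L\ge1$ and a Borel set $E$ put
\[
I_L(E)=L^{1-r}\int_{E\cap\{s\ge L\}}e^{L-s(u)}\Psi(u)\,du .
\]
By \eqref{int}, we must show that $I_L(\R^n)\to|\Pi|\int_{H^\perp}\Psi_0$ and that this limit is finite.

\emph{The region far from the cone.} Let $i,j\ge0$ be integers. The unit lattice cubes that meet
\[
\{L+i\le s<L+i+1,\ \ j\le\rho<j+1\}
\]
lie in $\{|s-L-i|\le n+1,\ \rho\le j+n+1\}$. On this set, by \eqref{size}, the components in $H^\perp$ and $H_0$ have lengths at most $K(1+j)$ and $K(L+i+j)$. Given these components, $u_n$ lies in an interval of length $2n+2$. So the number of cubes is at most $K(1+j)^{n-r}(L+i+j)^{r-1}$. By Lemma \ref{box}, for every integer $h\ge0$ and every $L\ge1$,
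\begin{equation}\label{far}
I_L(\{\rho\ge h\})\le K\sum_{i\ge0}\sum_{j\ge h}(1+i+j)^{n-1}e^{-i-\gamma j}=:\kappa(h).
\end{equation}
Here $\kappa(0)<\infty$, and $\kappa(h)\to0$ as $h\to\infty$.

\emph{The region near the cone.} Fix $h\ge1$. For $z\in H_0$ put $\hat z=z+(1-s(z))e_n$, and substitute
\[
u=w+L\hat z+(t-s(w))e_n,\qquad w\in H^\perp,\ z\in H_0,\ t\in\R .
\]
Then $s(u)=L+t$ and $du=L^{r-1}dw\,dz\,dt$. Thus
\[
I_L(\{\rho<h\})=\int_0^\infty\!\int_{H_0}\int_{H^\perp}e^{-t}\,\Psi(u)\mathbf 1_{\{\rho(u)<h\}}\,dw\,dz\,dt .
\]
By \eqref{size}, for $L\ge1$ the integrand vanishes unless $|w|<h$ and $|z|\le1+t+(1+\sqrt n)h$. It is also at most $Ke^{-t}$, so dominated convergence applies.

Fix $w,z,t$ and let $L\to\infty$. If $z\notin\Pi$, then $\hat z\notin\cC$ by \eqref{dec}, so $\rho(u)\to\infty$. If $z$ is interior to $\Pi$ in $H_0$, then $\hat z$ is interior to $\cC$ in $H$. In this case $u-w\in\cC$ for large $L$, and then $\rho(u)=|w|$. Moreover, each $\alpha\in\cA\setminus H^\perp$ defines a nonzero functional on $H$ that is nonnegative on $\cC$. Hence $\langle\alpha,\hat z\rangle>0$ and $e^{-\langle\alpha,u\rangle}\to0$. For $\alpha\in H^\perp$ we have $\langle\alpha,u\rangle=\langle\alpha,w\rangle$. So $x(\sigma e^{-u},y)\to x^0(\sigma e^{-w},y)$ for every $y$, and $\Psi(u)\to\Psi_0(w)$. The boundary of $\Pi$ in $H_0$ is a null set. Therefore
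\begin{equation}\label{near}
\lim_{L\to\infty}I_L(\{\rho<h\})=|\Pi|\int_{w\in H^\perp,\ |w|<h}\Psi_0(w)\,dw .
\end{equation}
By \eqref{far}, this limit is at most $\kappa(0)$ for every $h$. Thus $c<\infty$, and $c>0$ because $\Psi_0>0$. Combining \eqref{far} with \eqref{near} and letting $h\to\infty$ proves (a).

We turn to (b). By (a) and \eqref{G}, there are $M_0$ and $\eps_0>0$ such that the inequality holds for $M\ge M_0$ and $\eps\le\eps_0$. The same asymptotics rule out $r'<r$. Now let $\eps>\eps_0$ and $t=\eps/a$. By \eqref{base} and $\P(|\xi_1|>1)>1/4$,
\[
\P(|D_n|>\eps)\ge4^{-n}(1-G_r(t)).
\]
On the set $\{v\in\R^r:\prod|v_j|>t\}$ we have $|v|^2\ge t^{2/r}$. Dilating this set by $\theta>1$ gives
\[
1-G_r(\theta^rt)\le\theta^r\exp\{-(\theta^2-1)t^{2/r}/2\}\,(1-G_r(t)).
\]
For large $\theta$, the factor in front of $1-G_r(t)$ is at most $4^{-n}$ for all $t\ge\eps_0/a$. Taking $M=\max(M_0,\theta^r/a)$ completes the proof. \qed

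\subsection{Proof of Theorem \ref{explicit}.}

For vectors $U,V$ in a Euclidean space, let $|U\wedge V|$ be the area of the parallelogram they span.

\begin{lem}\label{one}
Let $|U|^2+|V|^2=1$ and $W=|U+\xi V|$, where $\xi$ is $N(0,1)$. Then $\P(W\le t)\le Ct$ for all $t>0$. Suppose also that $\delta=|U\wedge V|>0$, and let $g$ be a real polynomial of degree at most two with a coefficient of modulus one. Then, with an absolute constant $C_1$,
\[
\E\,W^{-1}\le C_1\log(e/\delta),\qquad\E\big[W^{-1/2}|g(\xi)|^{-1/4}\big]\le C_1\log(e/\delta).
\]
\end{lem}

\begin{proof}
Project $U+\xi V$ on the direction of the longer of $U$ and $V$. The result is an affine function of $\xi$ with a coefficient at least $1/\sqrt2$. So the first claim follows from \eqref{CW}.

Next, $\delta=|(U+\xi V)\wedge V|\le W$. Hence the decreasing rearrangement of $W^{-1}$ at $t\in(0,1)$ is at most $C/\max(t,\delta)$. By \eqref{CW} with $d=2$, that of $|g(\xi)|^{-1/4}$ is at most $Ct^{-1/2}$. By the Hardy--Littlewood rearrangement inequality, the two expectations are at most absolute multiples of
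\[
\int_0^1\frac{dt}{\max(t,\delta)}=1+\log\frac1\delta\qquad\text{and}\qquad\int_0^1\frac{dt}{\sqrt{t\max(t,\delta)}}=2+\log\frac1\delta. \qedhere
\]
\end{proof}

A polynomial $f$ is multi-affine if it has degree at most one in each variable. Write $\|f\|$ for the Euclidean norm of the vector of coefficients. The Rayleigh differences of $f$ are
\[
\Delta_{jk}=\partial_jf\,\partial_kf-f\,\partial_j\partial_kf .
\]
The following lemma is the main step.

\begin{lem}\label{multi}
Let $f\ne0$ be a real multi-affine polynomial in $m\ge2$ variables, and let $\Lambda\ge0$. Suppose that for each $k=2,\dots,m$ there is $j<k$ such that $\Delta_{jk}$ has a coefficient of modulus at least $e^{-\Lambda}\|f\|^2$. Then
\[
\P\big(|f(\xi_1,\dots,\xi_m)|\le\eps\|f\|\big)\le\big(C(m+\Lambda)\big)^{m-1}\eps,\qquad\eps>0.
\]
\end{lem}

\begin{proof}
Assume $\|f\|=1$, and call the variables $x_1,\dots,x_m$. For fixed $x_{k+1},\dots,x_m$, let $N_k$ be the norm of $f$ as a polynomial in $x_1,\dots,x_k$. Thus $N_m=1$ and $N_0=|f|$. Write $f=U_k+x_kV_k$, and identify $U_k,V_k$ with their vectors of coefficients in $x_1,\dots,x_{k-1}$. Then
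\[
N_k^2=|U_k|^2+|V_k|^2,\qquad N_{k-1}=|U_k+x_kV_k| .
\]
Almost everywhere $N_k>0$. For $k\ge2$ put
\[
\delta_k=|U_k\wedge V_k|/N_k^2,\qquad Z_k=C_1\log(e/\delta_k).
\]
Like $N_k$, these are functions of $x_{k+1},\dots,x_m$.

\emph{Step 1: a lower bound for $\delta_k$.} Fix $k\ge2$ and take $j<k$ as in the hypothesis. Choose a monomial $x_1^{\nu_1}\cdots x_m^{\nu_m}$ whose coefficient in $\Delta_{jk}$ has modulus at least $e^{-\Lambda}$. For $k\le l\le m$, let $g_l(x_{l+1},\dots,x_m)$ be the coefficient of $x_1^{\nu_1}\cdots x_l^{\nu_l}$ in $\Delta_{jk}$. These polynomials are nonzero, and $|g_m|\ge e^{-\Lambda}$. For $l>k$, the polynomial $g_{l-1}$ has degree at most two in $x_l$, and $g_l$ is one of its coefficients.

Write $U_k=U^0+x_jU^1$ and $V_k=V^0+x_jV^1$. Direct computation gives
\[
\Delta_{jk}=U^1V^0-U^0V^1 .
\]
By the Cauchy--Schwarz inequality, each coefficient of this polynomial in $x_1,\dots,x_k$ has modulus at most $|U^1||V^0|+|U^0||V^1|\le|U_k||V_k|$. The polynomial does not change when a scalar multiple of $V_k$ is subtracted from $U_k$. So we may replace $U_k$ in this bound by its component orthogonal to $V_k$, and we obtain
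\begin{equation}\label{wedge}
|g_k|\le|U_k\wedge V_k|=\delta_kN_k^2 .
\end{equation}
In particular, $\delta_k>0$ almost everywhere.

\emph{Step 2: a change of measure.} Let $Q$ be the measure in the variables $x_2,\dots,x_m$ whose density with respect to the standard Gaussian measure is
\[
\prod_{l=2}^m\frac{N_l}{N_{l-1}Z_l}.
\]
The $l$th factor depends only on $x_l,\dots,x_m$. By Lemma \ref{one}, its Gaussian integral in $x_l$ is at most one. Integrating in the order $x_2,x_3,\dots$ shows that $Q$ has mass at most one. Since the ratios telescope,
\begin{equation}\label{tilt}
\E\,N_1^{-1}=\int Z_2\cdots Z_m\,dQ .
\end{equation}

Fix $k$, take the $g_l$ from Step 1, and put $h_l=(N_l^2/|g_l|)^{1/4}$ for $l\ge k$. For $l>k$, the last inequality of Lemma \ref{one} gives
\[
\int\frac{h_{l-1}N_l}{N_{l-1}Z_l}\varphi(x_l)\,dx_l
=\frac{h_l}{Z_l}\int\Big(\frac{N_{l-1}}{N_l}\Big)^{-1/2}\Big|\frac{g_{l-1}}{g_l}\Big|^{-1/4}\varphi(x_l)\,dx_l\le h_l .
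\]
Integrate $h_k$ against $Q$, first in $x_2,\dots,x_k$, on which it does not depend, and then in $x_{k+1},\dots,x_m$. Together with \eqref{wedge}, this yields
\[
\int\delta_k^{-1/4}\,dQ\le\int h_k\,dQ\le h_m\le e^{\Lambda/4}.
\]

\emph{Step 3: conclusion.} Put $\zeta_k=(\log(1/\delta_k)-\Lambda)_+$. By Markov's inequality, $Q(\zeta_k>t)\le e^{-t/4}$ for $t>0$. Hence $\int\zeta_k^{m-1}dQ\le4^{m-1}(m-1)!$. Since $Z_k\le C_1(1+\Lambda+\zeta_k)$,
\[
\|Z_k\|_{L^{m-1}(Q)}\le C_1(4m+\Lambda).
\]
H\"older's inequality in \eqref{tilt} gives $\E N_1^{-1}\le(C_1(4m+\Lambda))^{m-1}$. Finally, the first claim of Lemma \ref{one}, applied in the variable $x_1$, gives $\P(|f|\le\eps)\le C\eps\,\E N_1^{-1}$.
\end{proof}

\emph{Proof of part} (a). Let $S$ be a strongly connected component of size $m\ge2$. For $I,J\subset S$ of equal size, let $[I,J]$ be the minor of $\diag(x)+B$ with rows $I$ and columns $J$. The polynomial $f=[S,S]$ is multi-affine with leading coefficient one, so $\|f\|\ge1$. By the Desnanot--Jacobi identity,
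\begin{equation}\label{DJ}
\Delta_{jk}=\pm[S\setminus k,S\setminus j]\,[S\setminus j,S\setminus k].
\end{equation}

Let $j=i_0\to i_1\to\dots\to i_l=k$ be a path that defines $\omega_{jk}$. It lies in $S$. Consider the product of the $x_i$ over the vertices of $S$ outside this path. Its coefficient in $[S\setminus k,S\setminus j]$ is, up to sign, the minor of $B$ with rows $i_0,\dots,i_{l-1}$ and columns $i_1,\dots,i_l$. The path is a shortest one, so $b_{i_ui_v}=0$ for $v>u+1$. This minor is therefore triangular, and its modulus is $\omega_{jk}$. In the same way, the second factor in \eqref{DJ} has a coefficient of modulus $\omega_{kj}$.

To pass to the product we use the Mahler measure $\cM(g)$, the geometric mean of $|g|$ over the unit torus. It is multiplicative, and $\cM(g)\le\|g\|$ by Parseval's identity. If $g_0,g_1$ do not involve $x_i$, Jensen's formula gives $\cM(g_0+x_ig_1)\ge\max(\cM(g_0),\cM(g_1))$. By induction, no coefficient of a multi-affine $g$ exceeds $\cM(g)$ in modulus. Both factors in \eqref{DJ} are multi-affine, so $\|\Delta_{jk}\|\ge\omega_{jk}\omega_{kj}$. As $\Delta_{jk}$ has at most $3^m$ terms, it has a coefficient of modulus at least $e^{-m}\omega_{jk}\omega_{kj}$.

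By the definition of $\lambda$, we can order $S$ so that each vertex $k$ but the first has an earlier vertex $j$ with $\omega_{jk}\omega_{kj}\ge e^{-\lambda}$. Lemma \ref{multi} then applies with $\Lambda=m+\lambda+2\log\|f\|$. Since $(1+m^{-1}\log\|f\|)^{m-1}\le\|f\|$, we get
\begin{equation}\label{lin}
\P(|f(X)|\le\eps)\le\frac{\big(C(2m+\lambda+2\log\|f\|)\big)^{m-1}}{\|f\|}\,\eps\le K_S\,\eps,
\end{equation}
where $K_S=(C(2m+\lambda))^{m-1}\ge1$.

Next we show that
\begin{equation}\label{block}
\P(|f(X)|\le\eps)\le G_1(t),\qquad t=4\sqrt m\,K_S\,\eps .
\end{equation}
Suppose first that $t\le2\sqrt m$. The function $G_1$ is concave and $G_1(2\sqrt m)\ge1/2$. So $G_1(t)\ge t/(4\sqrt m)=K_S\eps$, and \eqref{lin} suffices. Now suppose that $t>2\sqrt m$. Since $\eps\le t/2$, inequality \eqref{base} for the block $S$ gives
\[
\P(|f(X)|>\eps)\ge4^{-m}\P(|\xi_1|>t/2)\ge e^{-3t^2/8}\,\P(|\xi_1|>t/2)\ge\P(|\xi_1|>t).
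\]
The last step uses $\varphi(v+t/2)\le e^{-3t^2/8}\varphi(v)$ for $v\ge t/2$. This proves \eqref{block}.

For a component $\{k\}$ we have $\P(|X_k+b_{kk}|\le\eps)\le G_1(\eps)$. A simultaneous permutation of rows and columns makes $T$ block triangular, with the components as diagonal blocks. So $D_n$ is the product of $q$ independent block determinants. Applying the comparisons one factor at a time, we obtain
\[
\P(|D_n|\le\eps)\le G_q(M\eps),\qquad M=\prod_{|S|\ge2}4\sqrt{|S|}\,K_S .
\]
For $m=|S|\ge2$ we have $4\sqrt m\le6^{m-1}$ and $m\le2(n-q)$. Also $\sum_S(|S|-1)=n-q$. Hence $M\le(C(n-q+\lambda))^{n-q}$.

\emph{Proof of part} (b). Put $l=n-q$ and $\beta=e^{-\lambda}$. Let $b_{k,l+1}=b_{l+1,k}=\sqrt\beta$ for $k\le l$, and let all other entries of $B$ vanish. This matrix has parameters $q$ and $\lambda$. The determinant $D_n$ is the product of $q-1$ independent standard normal variables and
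\[
F=X_1\cdots X_l\Big(X_{l+1}-\beta\sum_{k\le l}X_k^{-1}\Big).
\]
Condition on $X_1,\dots,X_l$ and use Fatou's lemma. Then restrict to $|X_k|\le1$ and substitute $z_k=\beta/X_k$. This gives
\[
J:=\liminf_{t\to0}\frac{\P(|F|\le t)}t\ge2\,\E\frac{\varphi(\beta\sum_{k\le l}X_k^{-1})}{|X_1\cdots X_l|}\ge C^{-l}\int_\Omega\prod_{k\le l}\frac{dz_k}{|z_k|},
\]
where $\Omega=\{z:\min_k|z_k|\ge\beta,\ |\sum_kz_k|\le2\}$.

If $z_1,\dots,z_{l-1}\in[1,e^l]$, the admissible $z_l$ form a set of length at least $2$ on which $|z_l|\le le^l$. So the integral is at least $2l^{l-2}e^{-l}\ge(l/e^3)^l$. If $\lambda\ge2l$, we may instead integrate over $[\beta,1/l]^l$, which gives at least $(\lambda/2)^l$. In both cases $J\ge(c_0(l+\lambda))^l$.

For $0<J'<J$ there is $t_0>0$ such that, for all $t>0$,
\[
\P(|F|\le t)\ge J'\min(t,t_0)\ge J't_0\,G_1(t/t_0).
\]
Conditioning on the other $q-1$ factors and using \eqref{G}, we get
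\[
\P(|D_n|\le\eps)\ge J't_0\,G_q(\eps/t_0)\sim J'G_q(\eps).
\]
Since $G_q(M\eps)\sim MG_q(\eps)$, every admissible $M$ satisfies $M\ge J$. \qed

\subsection{Proof of Corollary \ref{graph}.}

The hypothesis implies that the conditional covariance matrix of the diagonal, given the off-diagonal entries, is positive definite. Multiplying $T$ by a constant does not change $r$, so we may assume that this covariance dominates the identity. In the second claim it already does. Then $T$ has the law of $\diag(X)+B$, where $X$ is standard Gaussian and $B$ is a Gaussian matrix independent of $X$. Almost surely, the graph of $B$ is the graph in the statement.

Choose a root in each component, a tree of shortest paths from the root, and a tree of shortest paths to the root. Let $E$ be the set of arrows in these trees, and let $l=n-q$. Then $|E|\le2l$. Pairing each vertex with its root shows that
\[
\lambda(B)\le2\sum_{e\in E}\log_+(1/|b_e|).
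\]
So $\lambda(B)$ has finite moments of all orders. The function $G_q$ is concave, being a mixture of dilates of $G_1$. Hence $G_q(M\eps)\le MG_q(\eps)$ for $M\ge1$. Theorem \ref{explicit}, applied conditionally on $B$, gives
\begin{equation}\label{avg}
\P(|D_n|\le\eps)\le G_q(\eps)\,\E\big(C(l+\lambda(B))\big)^l .
\end{equation}
By Theorem \ref{main}, $r\le q$.

For the reverse inequality, use the representation with $a_k=1$ in which $B$ is an affine function of $Y$. Let $j$ belong to the component $S$. Principal minors factor over the components, so $p_j$ is the ratio of the principal minors on $S\cap[1,j]$ and $S\cap[1,j-1]$. By induction, $x_j$ involves only the $p_i$ with $i\in S$ and $i\le j$. So for $k=\max S$, the only element of $\cA$ with nonzero $k$th coordinate is $e_k$. Thus $e_k\in\cC$. There are $q$ such indices $k$, and hence $r\ge q$.

In the second claim, the $b_e$, $e\in E$, are independent with densities at most $(2\pi)^{-1/2}$. Therefore
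\[
\E e^{\lambda(B)/4}\le\prod_{e\in E}\E\max(1,|b_e|^{-1/2})\le4^l .
\]
It remains to insert $(l+\lambda)^l\le(4l)^le^{(l+\lambda)/4}$ in \eqref{avg}. \qed

\subsection{Proof of Corollary \ref{hankel}.}

The matrix $T_k$ involves only $\eta_1,\dots,\eta_{2k-1}$, and $\eta_{2k-1}$ occurs only in position $(k,k)$. So \eqref{cond} holds. Orthogonalize the $\eta_i$ in their natural order. Let $X_k$ and $Y_k$ be the normalized innovations of $\eta_{2k-1}$ and $\eta_{2k}$, and let $b_k>0$ be the coefficient of $Y_k$ in $\eta_{2k}$.

Fix $k<n$. The variable $Y_k$ enters $T_{k+1}$ only in positions $(k,k+1)$, $(k+1,k)$ and possibly $(k+1,k+1)$. Hence the coefficient of $Y_k^2$ in $R_{k+1}$ is $-b_k^2D_{k-1}$. The functions $x_1,\dots,x_k$ do not involve $y_k$. By \eqref{inv}, the coefficient of $y_k^2$ in $x_{k+1}$ is $b_k^2/(a_{k+1}p_k)$. Thus $-e_k\in\cA$ for every $k<n$. It follows that $\cC=[0,\infty)e_n$ and $r=1$. \qed

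\end{document}
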